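# Best and worst convergence rates in a class of derivative-free CG projection methods with a free vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much can be gained or lost through the free vector in the Sun–Tian class of derivative-free conjugate gradient (CG) projection methods for monotone Lipschitz equations with convex constraints. Two parameters $C>0$ and $r\ge0$ limit the size of the direction. The known rate, for $r=0$, is $O(k^{-1/2})$ under a local error bound or local strong monotonicity. We prove three results. (i) For $r=0$ and any fixed values of the other parameters, there is an analytic equation on a wedge in $\mathbb R^3$, with a global error bound, and a starting point from which *every* choice of the free vectors gives the rate $\Theta(k^{-1/2})$. (ii) Under local strong monotonicity, an explicit choice gives $O(1/k)$, and for $r=0$ no choice can guarantee more. The same choice converges linearly if $r>0$, if the mapping is differentiable at the solution, or if its condition number is below $1+C^2$. For $r=0$ this threshold is sharp up to an absolute factor. (iii) For every $r\ge0$, the exact worst-case rates over the class are $k^{-1/(2+4r)}$ under the error bound and $k^{-1/\max\{2,1+2r\}}$ under strong monotonicity.

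**Keywords:** Monotone constrained equations, derivative-free method, free vector, convergence rate, lower bound.

## 1 Introduction

Derivative-free projection methods are designed for the problem

$$F(x^*)=0,\qquad x^*\in\mathcal X, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone but possibly nonsmooth, and $\mathcal X$ is closed and convex. We write $\mathcal X^*$ for the solution set. Such problems arise, for instance, from variational inequalities and sparse signal recovery [1, 2].

These methods rest on the hyperplane projection of Solodov and Svaiter [3]. Zhang and Zhou [4] combined it with spectral gradient directions. Li and Li [5] used CG directions and a line search weighted by the residual $\|F(z)\|$ at the trial point. General convergence frameworks appear in [6, 7], and later methods such as [8, 9] confine the weight to a compact interval of positive numbers.

Sun and Tian [1] collected many CG directions in one class, with the weight $\min\{1,\|F(z)\|\}$. Their direction contains a free vector, as does the three-term direction of Narushima, Yabe and Ford [10] for minimization. Its size is limited by two parameters $C$ and $r$. For $r=0$, Theorems 3.2 and 3.3 of [1] give the rate $O(k^{-1/2})$ under a local error bound and under local strong monotonicity, respectively. No rate is given for $r>0$. We know of no published lower bound for this class.

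A slow example for one CG formula says little about such a class, since another free vector might avoid it. This leads us to ask: *What rate can the best choice of the free vector guarantee, and how slow can the worst choice be?*

The table gives our answers for $\operatorname{dist}(x_k,\mathcal X^*)$ when $F$ is monotone and Lipschitz. Each power of $k$ is proved as both an upper and a lower bound.

| Local hypothesis | Best choice, $r=0$ | Best choice, $r>0$ | Worst choice, $r\ge0$ |
|---|---|---|---|
| Error bound | $k^{-1/2}$ | not determined | $k^{-1/(2+4r)}$ |
| Strong monotonicity | $k^{-1}$ | linear | $k^{-1/\max\{2,1+2r\}}$ |
| Strong monotonicity, differentiability at $x^*$ | linear | linear | $k^{-1/\max\{2,1+2r\}}$ |

In the two lower bounds for the best choice, the problem depends on the parameters but is fixed before any direction is chosen. These bounds therefore cover randomized choices, and even choices made with full knowledge of $F$. The first extends to all directions with fixed sufficient descent and boundedness constants. All our lower bounds concern the line search of [1], not the intrinsic difficulty of (1).

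Section 2 describes the class and a new rule for the free vector. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 The class of methods and a new rule

The first assumption is in force throughout. We impose it on the whole space because trial points may leave $\mathcal X$.

**Assumption 2.1** The mapping $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$, $n\ge2$, and $\mathcal X^*\ne\emptyset$.

**Assumption 2.2** Each solution has a neighbourhood on which $\|F(x)\|\ge c\operatorname{dist}(x,\mathcal X^*)$ for some $c>0$.

**Assumption 2.3** The mapping $F$ is strongly monotone with modulus $\mu>0$ on a neighbourhood of a solution $x^*$.

Under Assumption 2.3, $x^*$ is the only zero of $F$, and Assumption 2.2 holds. We write

$$F_k=F(x_k),\qquad \delta_k=\operatorname{dist}(x_k,\mathcal X^*),\qquad C_k=C\|F_{k-1}\|^{-r}.$$

The letter $c$ denotes positive constants independent of $k$.

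**Algorithm 2.1** (the class of [1], with zero tolerance)

**Step 0.** Fix $C,\sigma,\beta>0$, $r\ge0$, $\rho\in(0,1)$, $\gamma\in(0,2)$ and $x_0\in\mathcal X$. Put $k=0$.

**Step 1.** Stop if $F_k=0$.

**Step 2.** Put $d_k=-F_k+w_k$, where $w_0=0$ and, for $k\ge1$,

$$w_k=\beta_k\Big(d_{k-1}-\frac{F_k^\top d_{k-1}}{F_k^\top v_k}v_k\Big). \tag{2}$$

The scalar $\beta_k$ and the free vector $v_k$ are subject to

$$\frac{|\beta_k|\,\|d_{k-1}\|\,\|v_k\|}{|F_k^\top v_k|}\le C_k. \tag{3}$$

**Step 3.** Let $z_k=x_k+\alpha_kd_k$ be the first of the points $z=x_k+\beta\rho^md_k$, $m=0,1,\dots$, with

$$\langle F(z),x_k-z\rangle\ge\sigma\min\{1,\|F(z)\|\}\|x_k-z\|^2. \tag{4}$$

**Step 4.** Stop if $F(z_k)=0$. Otherwise put

$$n_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad t_k=\langle n_k,x_k-z_k\rangle,\qquad x_{k+1}=P_{\mathcal X}[x_k-\gamma t_kn_k],$$

increase $k$ and return to Step 1.

As in [1], the quotient $\beta_k/F_k^\top v_k$ is read as a single number if its denominator cancels. We call $w_k$ *admissible* if it arises from (2) and (3). A *run* is a sequence generated by admissible choices. Upper bounds refer to infinite runs, and all runs in our lower bounds are infinite.

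**Lemma 2.1** Let $k\ge1$ and $p=d_{k-1}$.

(i) Every admissible $w$ satisfies $w\perp F_k$ and $\|w\|\le C_k\|F_k\|$.

(ii) A vector $w\perp F_k$ is admissible if $\operatorname{dist}(w,\mathbb Rp)<C_k|F_k^\top p|/\|p\|$.

(iii) If $q\perp F_k$ is a unit vector and $p\in\operatorname{span}\{F_k,q\}$, then $w=\omega\|F_k\|q$ is admissible whenever $|\omega|<C_k$.

**Proof** (i) We have $w=(\beta_k/F_k^\top v_k)(pv_k^\top-v_kp^\top)F_k$. The matrix in parentheses is skew-symmetric and has norm at most $\|p\|\|v_k\|$.

(ii) Choose $\beta_k\neq0$ with $\|\beta_kp-w\|<C_k|F_k^\top p|/\|p\|$, and put $v_k=\beta_kp-w$. Then $F_k^\top v_k=\beta_kF_k^\top p\ne0$, formula (2) gives $w$, and (3) holds.

(iii) If $F_k^\top p\ne0$, then (ii) applies because $\operatorname{dist}(w,\mathbb Rp)=|\omega||F_k^\top p|/\|p\|$. Otherwise write $w=\beta_kp$ and take $v_k=F_k$. ∎

The next lemma is standard; compare Chapter 2 of [11].

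**Lemma 2.2** Let $\{a_k\}$ be positive and nonincreasing, and let $p>0$.

(i) Suppose that, for some $N$, any $N$ consecutive large indices include a $k$ with $a_k^2-a_{k+1}^2\ge ca_k^{p+2}$. Then $a_k=O(k^{-1/p})$.

(ii) If $a_k-a_{k+1}\le\min\{ca_k^{p+1},a_k/2\}$ for all $k$, then $a_k\ge(a_0^{-p}+2^{p+1}pck)^{-1/p}$.

**Proof** By the mean value theorem, $a_{k+1}^{-p}-a_k^{-p}$ lies between $p(a_k-a_{k+1})a_k^{-p-1}$ and $p(a_k-a_{k+1})a_{k+1}^{-p-1}$. Sum over $k$, using $a_k^2-a_{k+1}^2\le2a_k(a_k-a_{k+1})$ for (i). ∎

Our rule orthogonalizes $d_{k-1}$ against $F_k$, as in [12], and varies the length of the result on a fixed schedule.

**Sweeping rule.** Fix distinct numbers $\omega_0,\omega_1,\dots$ forming a dense subset of $(0,C)$ if $r=0$, and of $(0,\infty)$ if $r>0$. For $k\ge1$, let $j(k)$ be the largest $j$ such that $2^j$ divides $k$. Let $q_k$ be the normalized component of $d_{k-1}$ orthogonal to $F_k$. If this component vanishes, take any unit vector $q_k\perp F_k$. Put

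$$w_k=\begin{cases}\omega_{j(k)}\|F_k\|q_k,&\text{if }\omega_{j(k)}<C_k,\\ 0,&\text{otherwise.}\end{cases}$$

**Remark 2.1** The rule is admissible by Lemma 2.1, whose proof supplies $\beta_k$ and $v_k$. It uses neither $L$ nor $\mu$, and forming the direction takes no additional value of $F$.

## 3 Convergence analysis

Put $s_k=\|x_k-z_k\|$. The first lemma follows the argument of [1, 3], but retains the last term of (5).

**Lemma 3.1** For every run, every $x^*\in\mathcal X^*$ and every $k$,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\gamma(2-\gamma)t_k^2-2\gamma t_k\langle n_k,z_k-x^*\rangle. \tag{5}$$

For $k\ge1$, with $c$ depending only on the parameters, $L$ and $\delta_0$,

$$t_k\ge cs_k^2,\qquad \alpha_k\ge c\frac{\|F_k\|^2}{\|d_k\|^2},\qquad s_k\ge c\|F_k\|\|F_{k-1}\|^r. \tag{6}$$

Moreover, $\{\delta_k\}$ is nonincreasing, and $x_k$ and $z_k$ converge to the same solution.

**Proof** Inequality (5) follows from the nonexpansiveness of $P_{\mathcal X}$ and the identity $\langle n_k,x_k-x^*\rangle=t_k+\langle n_k,z_k-x^*\rangle$. Since $t_k>0$ and $\langle n_k,z_k-x^*\rangle\ge0$, the distance to each solution is nonincreasing. In particular, $\|F_k\|\le L\delta_0$.

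If $\|F(z_k)\|>1$, then (4) and monotonicity give $\sigma s_k^2\le\|F_k\|s_k$, whence $\|F(z_k)\|\le(1+L/\sigma)\|F_k\|$. So in all cases

$$t_k\ge\frac{\sigma s_k^2}{\max\{1,\|F(z_k)\|\}}\ge cs_k^2.$$

A rejected step size $\alpha$ satisfies $\|F_k\|^2-L\alpha\|d_k\|^2<\sigma\alpha\|d_k\|^2$. Hence $\alpha_k\ge\min\{\beta,\rho/(L+\sigma)\}\|F_k\|^2/\|d_k\|^2$. Lemma 2.1(i) now gives $s_k\ge c\|F_k\|(1+C_k^2)^{-1/2}$, which implies the last bound in (6).

By (5), $\sum t_k^2<\infty$. Thus $s_k\to0$ and $\liminf\|F_k\|=0$. Some cluster point of $\{x_k\}$ is therefore a solution, and by (5) it is the limit. ∎

Under Assumption 2.3 we have $\langle n_k,z_k-x^*\rangle\ge(\mu/L)\|z_k-x^*\|$ for large $k$. Then (5) yields

$$\delta_k^2-\delta_{k+1}^2\ge c\,t_k\big(t_k+\|z_k-x^*\|\big). \tag{7}$$

**Theorem 3.1** Let $r\ge0$. Every run satisfies $\delta_k=O(k^{-1/(2+4r)})$ under Assumptions 2.1 and 2.2, and $\delta_k=O(k^{-1/\max\{2,1+2r\}})$ under Assumptions 2.1 and 2.3.

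**Proof** For large $k$, both $\|F_k\|$ and $\|F_{k-1}\|$ are at least $c\delta_k$. So (6) gives $t_k\ge c\delta_k^{2+2r}$. Taking the solution nearest to $x_k$ in (5), we get $\delta_k^2-\delta_{k+1}^2\ge c\delta_k^{4+4r}$.

Now let Assumption 2.3 hold. If $\|z_k-x^*\|\ge\delta_k/2$, the right side of (7) is at least $c\delta_k^{3+2r}$. Otherwise $s_k\ge\delta_k/2$, and it is at least $c\delta_k^4$. Lemma 2.2(i) gives both claims. ∎

We turn to the sweeping rule under Assumption 2.3, and translate $x^*$ to $0$. For a fixed integer $J\ge1$, consider the blocks

$$I_i=\{k:\ i2^{J+1}<k<(i+1)2^{J+1}\}.$$

On $I_i$ we have $j(k)\le J$, and each value $j\le J$ is taken at $k(i,j)=i2^{J+1}+2^j$. The next lemma describes blocks on which the method hardly moves.

**Lemma 3.2** Suppose that $\max_{k\in I_i}t_k/\delta_k\to0$ along a subsequence of $i$, and put $\lambda_i=\delta_{k(i,0)}$. Along a further subsequence, $F(\lambda_i\,\cdot)/\lambda_i$ converges locally uniformly to an $L$-Lipschitz, $\mu$-strongly monotone mapping $\bar F$. Moreover, there are a point $y$ with $f=\bar F(y)\neq0$, a unit vector $q\perp f$, and numbers $\bar\alpha_j\in\{\beta\rho^m:m\ge0\}$ such that, with $d(\omega)=-f+\omega\|f\|q$,

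$$\frac{z_{k(i,j)}}{\lambda_i}\to y+\bar\alpha_jd(\omega_j),\qquad \big\langle\bar F(y+\bar\alpha_jd(\omega_j)),d(\omega_j)\big\rangle=0\qquad(0\le j\le J). \tag{8}$$

**Proof** The Arzelà–Ascoli theorem provides $\bar F$. Since $\|x_{k+1}-x_k\|\le\gamma t_k$, we may assume that $x_k/\lambda_i$ tends to one unit vector $y$ at every position of the block. Then $F_k/\lambda_i\to f$, and $\|f\|\ge\mu$.

On late blocks $\omega_{j(k)}<C_k$, because $C_k\to\infty$ when $r>0$. We may assume that $q_k\to q$ at the first position. If $q_k\to q$ at some position, then $d_k/\lambda_i\to d(\omega_{j(k)})$ there. The component of $d_k/\lambda_i$ orthogonal to $F_{k+1}$ tends to the nonzero vector $\omega_{j(k)}\|f\|q$, so $q_{k+1}\to q$. By induction, $q_k\to q$ at every position.

By (6), the step sizes on these blocks are bounded away from zero. They take finitely many values, so we may assume that $\alpha_{k(i,j)}=\bar\alpha_j$ for all $i$. Finally,

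$$-\alpha_k\langle F(z_k),d_k\rangle=t_k\|F(z_k)\|=o(\lambda_i^2),$$

which gives (8). ∎

**Theorem 3.2** Under Assumptions 2.1 and 2.3, the sweeping rule satisfies $\delta_k=O(1/k)$. It converges R-linearly in each of the following cases:

(a) $r>0$;

(b) $L/\mu<1+C^2$;

(c) $F$ is differentiable at $x^*$.

**Proof** We begin with linear convergence. Choose two terms $\omega_-<\omega_+$ of the sequence $\{\omega_j\}$. In cases (a) and (b), density lets us require

$$L(1+\omega_-^2)<\mu(1+\omega_+^2). \tag{9}$$

Put

$$\Gamma=2L\beta\sqrt{1+\omega_+^2},\qquad g=\frac{1-\rho}{L(1+\omega_+^2)}.$$

Take $J$ so large that $\omega_0,\dots,\omega_J$ include $\omega_\pm$ and cut $[\omega_-,\omega_+]$ into at least two pieces, each shorter than $\mu g/\Gamma$.

Suppose that the hypothesis of Lemma 3.2 holds. By (8), $\langle\bar F(y+\bar\alpha_jd(\omega_j))-f,d(\omega_j)\rangle=\|f\|^2$. Hence

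$$\frac1{L(1+\omega_j^2)}\le\bar\alpha_j\le\frac1{\mu(1+\omega_j^2)}. \tag{10}$$

On $[0,\beta]\times[0,\omega_+]$, the function

$$\Phi(\alpha,\omega)=\|f\|^{-2}\big\langle\bar F(y+\alpha d(\omega))-f,\ d(\omega)\big\rangle$$

is $\Gamma$-Lipschitz in $\omega$ and increases in $\alpha$ with slope at least $\mu$. Also $\Phi(\bar\alpha_j,\omega_j)=1$. The values $\bar\alpha_j$ at neighbouring points of the partition therefore differ by less than $g$. But by (10), two distinct such values in $\{\beta\rho^m\}$ differ by at least $g$. So $\bar\alpha_j$ is the same at all points of the partition.

In cases (a) and (b), this contradicts (9) and (10). In case (c), $\bar F$ is a linear map $A$ with positive definite symmetric part. The strictly convex quadratic $\omega\mapsto\langle Ad(\omega),d(\omega)\rangle$ would then take one value at three points, which is impossible.

Consequently, each late block contains a $k$ with $t_k\ge c\delta_k$. By (5), the convergence is R-linear.

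It remains to prove $O(1/k)$ for $r=0$. Take $J=1$. If $\max_{k\in I_i}(t_k+\|z_k\|)/\delta_k\to0$ along a subsequence, then (8) gives $\bar\alpha_0d(\omega_0)=\bar\alpha_1d(\omega_1)=-y$. This is impossible, since $d(\omega_0)$ and $d(\omega_1)$ are not parallel. So each late block contains a $k$ with $t_k+\|z_k\|\ge c\delta_k$. As $t_k\ge c\delta_k^2$, inequality (7) gives $\delta_k^2-\delta_{k+1}^2\ge c\delta_k^3$ at this index. Lemma 2.2(i) applies with $p=1$. ∎

## 4 Lower bounds

Superscripts denote coordinates, $e_1,e_2,e_3$ is the standard basis, and $p_+=\max\{p,0\}$. In every example $\mathcal X^*=\{0\}$.

### 4.1 Problems on which every choice is slow

Let $r=0$, $M=\sqrt{1+C^2}$ and $K=12\sigma M^3$. We use the wedge and the skew-symmetric map

$$\mathcal W=\{y\in\mathbb R^3:y^{(3)}\le-3M|y^{(2)}|\},\qquad Sy=(0,-y^{(3)},y^{(2)}).$$

Our examples have $\mathcal X=\mathcal W$ and $F=(S+R)/\beta$, with $R$ monotone and $R(0)=0$. The map $S$ will dominate at every possible first trial point. Its contribution to the step points out of the wedge and is removed by the projection.

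For an iterate $x=\tau e_1$ with $\tau>0$ and direction $d$, put

$$f=\beta F(x)=R(x),\qquad\theta=\|f\|,\qquad u=-\beta d,\qquad z=x-u.$$

Lemma 2.1(i) gives $\langle f,u\rangle=\theta^2$ and $\|u\|\le M\theta$. These relations also hold at $k=0$.

**Lemma 4.1** Suppose that $\theta>0$, $f^{(3)}=0$, $0\le4Mf^{(1)}\le f^{(2)}$, $\langle f,u\rangle\ge\theta^2$ and $\|u\|\le M\theta$. Then $u^{(2)}\ge3\theta/4$. If in addition

$$\|R(z)\|\le\theta/4,\qquad\langle R(z),u\rangle\ge K\theta^3/6, \tag{11}$$

then $z$ is accepted, $\|\beta F(z)\|\ge\theta/2$, and the next iterate is $\tau^+e_1$ with

$$0\le\tau-\tau^+\le8\theta^{-2}\langle R(z),u\rangle\,|R^{(1)}(z)|. \tag{12}$$

**Proof** The first claim follows from $f^{(2)}u^{(2)}\ge\theta^2-f^{(1)}M\theta\ge3f^{(2)}\theta/4$.

Next, $\beta F(z)=(0,u^{(3)},-u^{(2)})+R(z)$. Thus $\beta F^{(3)}(z)\le-\theta/2$ and $\|\beta F(z)\|\le5M\theta/4$. Moreover,

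$$\langle\beta F(z),u\rangle=\langle R(z),u\rangle\ge2\sigma M^3\theta^3\ge\sigma\|\beta F(z)\|\|u\|^2,$$

so (4) holds.

Since $|F^{(2)}(z)|\le-3MF^{(3)}(z)$, every $y\in\mathcal W$ satisfies $y^{(2)}F^{(2)}(z)+y^{(3)}F^{(3)}(z)\ge0$. By the variational characterization of $P_{\mathcal W}$, the projection in Step 4 sets the last two coordinates to zero and keeps the first. Hence

$$\tau-\tau^+=\gamma\,\frac{\langle R(z),u\rangle R^{(1)}(z)}{\|\beta F(z)\|^2}.$$

This gives the upper bound in (12). The lower bound follows from (5), whose proof does not use the form of the direction. ∎

The next theorem shows that the exponent in Theorem 3.2 of [1] cannot be improved for any member of the class.

**Theorem 4.1** Let $r=0$, fix $C,\sigma,\beta$, and let $0<\eta\le\min\{1/(8M),1/(10K)\}$. There is a real-analytic, monotone, $(3/\beta)$-Lipschitz mapping $F$ on $\mathbb R^3$, with $\|F(y)\|\ge c\|y\|$ for all $y$, that has the following property. For all $\rho$ and $\gamma$, every run on $\mathcal W$ from $x_0=e_1$ satisfies

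$$\delta_k\ge(1+144K^2\eta^4k)^{-1/2},\qquad\min\{\|F(x_k)\|,\|F(z_k)\|\}\ge\frac{2\eta\delta_k}{5\beta}\qquad(k\ge0).$$

**Proof** Take

$$a=(\eta,\sqrt{1-\eta^2},0),\qquad\phi(p)=p-\frac{Kp^2}{1+K^2p^2},\qquad R(y)=\phi(a^\top y)a.$$

Since $1/3\le\phi'\le5/3$, the mapping $F$ is monotone and $(3/\beta)$-Lipschitz. The first coordinate of $F(y)$ controls $|a^\top y|$, and the third controls $|y^{(2)}|$. Together they control $|y^{(1)}|$, and the second coordinate then controls $|y^{(3)}|$. This is the global error bound.

Let $0<\tau\le1$ and $p=\eta\tau$, so that $Kp\le1/10$. Then $f=\theta a$ with $\theta=\phi(p)\in[0.9p,p]$. For every admissible direction, $a^\top u=\theta$. Hence $a^\top z=p-\phi(p)\in[Kp^2/2,Kp^2]$, and

$$R(z)=Ha\quad\text{with}\quad Kp^2/6\le H\le Kp^2.$$

Thus $H\le\theta/4$ and $\langle R(z),u\rangle=H\theta\ge K\theta^3/6$. Lemma 4.1 gives

$$0\le\tau-\tau^+\le8\eta H^2/\theta\le9K^2\eta^4\tau^3\le\tau/2.$$

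Induction and Lemma 2.2(ii) prove the first bound. Both residuals are at least $\theta/(2\beta)$, which proves the second. ∎

**Remark 4.1** For $r=0$, (5) and (6) bound $\sum\|F_k\|^4$ in terms of the parameters, $L$ and $\delta_0$. So $O(\varepsilon^{-4})$ iterations produce a residual below $\varepsilon$. Theorem 4.1 with $\eta=5\beta\varepsilon$ shows that every member of the class needs this order of iterations in the worst case.

The example above uses the identity $F_k^\top d_k=-\|F_k\|^2$. A nonsmooth example shows that rescaling the direction does not help either.

**Theorem 4.2** Fix $\sigma,\beta>0$ and $0<\nu\le\nu'$. There are a monotone Lipschitz mapping $F$ on $\mathbb R^3$, with $\|F(y)\|\ge c\|y\|$ for all $y$, and a wedge $\mathcal X$ with the following property. If $x_0=e_1$ and Step 2 is replaced by any directions satisfying

$$F_k^\top d_k\le-\nu\|F_k\|^2,\qquad\|d_k\|\le\nu'\|F_k\|,$$

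then $\delta_k\ge(1+k)^{-1/2}$ for all $k$.

**Proof** Replacing $(d_k,\beta)$ by $(d_k/\nu,\nu\beta)$ changes neither the trial points nor (4). So we may assume $\nu=1$, and we define $K$ and $\mathcal X=\mathcal W$ with $M=\nu'$. Put

$$\eta=\min\Big\{\frac1{8M},\frac1{40MK}\Big\},\qquad\eta'=\frac{\eta}{10M},\qquad a=(\eta',1,0),\qquad b=(\eta,1,0),$$

$$R(y)=2(a^\top y)_+\,a+K\min\{(b^\top y)_+,\eta\}^2\,b+\min\{y^{(1)},0\}\,e_1.$$

Each term is monotone and Lipschitz, and $K\eta^2\le\eta'/4$.

To check the error bound, let $P,H\ge0$ be the coefficients of $a,b$ in $R(y)$. Then

$$\beta F(y)=\big(\eta'P+\eta H+\min\{y^{(1)},0\},\ P+H-y^{(3)},\ y^{(2)}\big).$$

If $y^{(1)}\ge0$, the first coordinate controls $P+H$, and $\eta'y^{(1)}\le P/2+|y^{(2)}|$. If $y^{(1)}<0$, then $P+H=O(|y^{(2)}|)$. In both cases $\|y\|=O(\|F(y)\|)$.

For $0<\tau\le1$ we have $f=2\eta'\tau a+K\eta^2\tau^2b$, so $2\eta'\tau\le\theta\le3\eta'\tau$. The first claim of Lemma 4.1 shows that $a^\top u$ and $b^\top u$ are at least $3\theta/4-\eta M\theta\ge\theta/2\ge\eta'\tau$. Also $b^\top u\le\|b\|M\theta\le\eta\tau/2$. Hence

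$$a^\top z\le0,\qquad\eta\tau/2\le b^\top z\le\eta\tau,\qquad z^{(1)}\ge\tau-M\theta>0.$$

Therefore $R(z)=Hb$ with $K\eta^2\tau^2/4\le H\le K\eta^2\tau^2\le\theta\tau/8$. Since $\eta\tau\ge3\theta$, both inequalities in (11) hold. By (12),

$$0\le\tau-\tau^+\le4\eta^2\tau H^2/\theta^2\le\tau^3/16.$$

Induction and Lemma 2.2(ii) finish the proof. ∎

We next show that Theorem 3.2 is sharp for $r=0$, both in the rate $1/k$ and, up to an absolute factor, in the threshold of case (b).

**Theorem 4.3** Let $r=0$ and fix $C,\sigma,\beta$. There are a point $x_0\in\mathcal W$ and an $L$-Lipschitz, globally $\mu$-strongly monotone mapping $F$ on $\mathbb R^3$ with

$$L/\mu\le1296(1+C^2),$$

such that, for all $\rho$ and $\gamma$, every run on $\mathcal W$ from $x_0$ satisfies $\delta_k\ge c/(k+1)$.

**Proof** *Construction.* Put $\eta=1/(8M)$, $a=(\eta,\sqrt{1-\eta^2},0)$ and $\ell=4Me_1$. Then $\ell=a/2+q$, where $q\perp a$ and $\|q\|^2=16M^2-1/4$. Let

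$$D=2\|q\|+C\in[7M,9M],\qquad\kappa=2/D^2,\qquad\theta_0=\kappa/(32K).$$

Write $y^\perp=y-(a^\top y)a$ and $B=\{m\perp a:\|m-q\|\le C\}$. Define

$$\psi(y)=\max_{m\in B}\big\{m^\top y+(\|q\|^2+\|m\|^2)\,a^\top y\big\},$$

$$G(y)=\tfrac12y^\perp-(a^\top y)q+\psi(y)a,$$

$$R(y)=\kappa G(y)+K\min\{(-2a^\top y)_+,\theta_0\}^2a.$$

*Strong monotonicity.* Order two points $y,y'$ so that $p=a^\top(y-y')\ge0$, and put $\Delta=(y-y')^\perp$. If $m$ attains the maximum in $\psi(y')$, then $\psi(y)-\psi(y')\ge m^\top\Delta+\|q\|^2p$. Hence

$$\begin{aligned}\langle G(y)-G(y'),y-y'\rangle&\ge\tfrac12\|\Delta\|^2+p(m-q)^\top\Delta+\|q\|^2p^2\\&\ge\tfrac14\|\Delta\|^2+(\|q\|^2-C^2)p^2\ \ge\ \tfrac14\|y-y'\|^2.\end{aligned}$$

The Lipschitz constant of $G$ is at most $1/2+D+D^2$. That of the last term of $R$ is at most $4K\theta_0=\kappa/8$. So we may take $\mu=\kappa/(8\beta)$ and $L=4/\beta$, which gives $L/\mu=16D^2\le1296M^2$.

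*One iteration.* The mapping $G$ is positively homogeneous. We have $\psi(\ell)=\max_{m\in B}\frac12\|m+q\|^2=D^2/2$, so $\kappa G(\ell)=a$. At $x=\theta\ell$ with $0<\theta\le\theta_0$, it follows that $f=\theta a$.

Every admissible direction gives $u=\theta(a+w)$ with $w\perp a$ and $\|w\|\le C$. Then $a^\top z=-\theta/2$ and $z^\perp=\theta(q-w)$. The maximum in $\psi(z)$ is attained at $m=q-w\in B$. With $h=q-w/2$, we obtain

$$G(z)=\theta\big(h-(h^\top w)a\big),\qquad R(z)=\kappa G(z)+K\theta^2a.$$

Thus $G(z)\perp u$ for every $w$, and $\langle R(z),u\rangle=K\theta^3$. Since $\|h\|\le D/2$, we also have $\kappa\|G(z)\|\le\theta M/D\le\theta/7$. Together with $K\theta^2\le\kappa\theta/32$, this proves (11).

With $\tau=4M\theta$, inequality (12) gives $0\le\tau-\tau^+\le2K\theta^2\le\tau/2$. Start from $x_0=\theta_0\ell$ and apply Lemma 2.2(ii) with exponent $1$. ∎

### 4.2 The slowest choices

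The last theorem shows that both exponents in Theorem 3.1 are exact.

**Theorem 4.4** Fix any parameters of Algorithm 2.1, with $r\ge0$.

(i) There are a problem in $\mathbb R^3$ satisfying Assumptions 2.1 and 2.2, and a run, with $\delta_k\ge c(k+1)^{-1/(2+4r)}$.

(ii) There are a strongly monotone Lipschitz mapping on $\mathcal X=\mathbb R^2$, differentiable at its zero, and a run, with $\delta_k\ge c(k+1)^{-1/\max\{2,1+2r\}}$.

**Proof** The starting points below are sufficiently close to $0$. The terms $o(1)$ tend to zero with $\delta_0$, uniformly in $k$.

(i) For $r=0$, use Theorem 4.1. For $r>0$, put $\kappa=1/(8\beta)$, $\Lambda=2(3\kappa)^r/C$ and

$$Z=\{y:y^{(1)}\ge0,\ \Lambda(y^{(1)})^{1+r}\le-y^{(3)}\le y^{(1)}\}.$$

This set is closed, convex and invariant under translation along $e_2$. So $N=I-P_Z$ is monotone and $1$-Lipschitz, and $N^{(2)}=0$. Take

$$\mathcal X=\mathbb Re_1,\qquad F=\kappa g,\qquad g(y)=(-y^{(2)},y^{(1)},0)+N(y).$$

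*Error bound.* At any $y$,

$$|y^{(1)}|\le\|g\|,\qquad|y^{(2)}|\le\|g\|+\|N\|,\qquad|y^{(3)}|\le|y^{(1)}|+2\|N\|.$$

Since $0\in Z$, we also have $\|N\|^2\le\langle N,y\rangle=\langle g,y\rangle$. Therefore $\|y\|\le3\|g\|+3\sqrt{\|g\|\|y\|}$, which implies $\|y\|\le15\|g(y)\|$.

*Directions.* Write $x_k=\tau_ke_1$ with $\tau_0>0$. We prove by induction that $\tau_{k-1}/2\le\tau_k\le\tau_{k-1}$. For $k=1$, this follows from (5) and $\|x_1-x_0\|\le2\beta\|F_0\|\le\tau_0/2$. Also $z_0\neq0$, since $s_0\le\tau_0/4$.

Fix $k\ge1$, and put $\tau=\tau_k$ and $\zeta=\Lambda\tau^{1+r}$. Since $(\tau,0,-\zeta)\in Z$, we have $\|N(x_k)\|\le\zeta$. Since $P_Z[x_k]\in Z$, we have $N^{(3)}(x_k)\ge\Lambda(\tau-\zeta)^{1+r}$. Thus $N(x_k)=\zeta(e_3+o(1))$. Choose

$$b=(0,2\sigma\zeta/\rho,1),\qquad d_k=-\frac{\|F_k\|^2}{F_k^\top b}\,b.$$

Then $w_k=d_k+F_k$ is orthogonal to $F_k$, and

$$\|F_k\|=\kappa\tau(1+o(1)),\qquad\|d_k\|=\frac{\kappa\tau^2}{\zeta}(1+o(1)),\qquad C_k\ge\frac{C}{(3\kappa\tau)^r}=\frac{2\tau}{\zeta}.$$

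If $k=1$, then $|F_1^\top d_0|/\|d_0\|=\kappa\tau(1+o(1))$ and $\|w_1\|\le\|d_1\|$. If $k\ge2$, then $d_{k-1}$ is parallel to a vector $(0,O(\zeta),1)$, so

$$\frac{|F_k^\top d_{k-1}|}{\|d_{k-1}\|}=\kappa\zeta(1+o(1)),\qquad\operatorname{dist}(w_k,\mathbb Rd_{k-1})\le\|F_k\|+O(\zeta\|d_k\|)=\kappa\tau(1+o(1)).$$

In both cases $w_k$ is admissible by Lemma 2.1(ii).

*Line search.* The trial points are $z=x_k-sb$, where $s$ decreases with ratio $\rho$ from a value of order $\tau^2/\zeta\gg\zeta$. For $\zeta\le s\le\tau$ we have $z\in Z$, so

$$g(z)=(sb^{(2)},\tau,0),\qquad\langle g(z),b\rangle=\tau b^{(2)}.$$

By monotonicity, $\langle g(z),b\rangle\le\tau b^{(2)}$ for all larger $s$. Also $\min\{1,\|F(z)\|\}\ge\kappa\tau$ for all $s$. Hence (4) fails for $s>2\zeta/\rho$. It holds for $\zeta\le s\le\zeta/\rho$, where $\|g(z)\|\|b\|^2=\tau(1+o(1))$.

The accepted value therefore lies in $[\zeta,2\zeta/\rho]$, and

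$$0\le\tau_k-\tau_{k+1}\le2(sb^{(2)})^2/\tau=O(\tau^{3+4r}).$$

This closes the induction, and Lemma 2.2(ii) proves (i).

(ii) *Case $r\le1/2$.* Identify $\mathbb R^2$ with $\mathbb C$. For a small $\bar s>0$, put

$$\lambda(s)=1+\mathrm is-(1+2\sigma)s^2,\qquad\beta F(y)=\lambda(\min\{|y|,\bar s\})\,y.$$

The mapping $\beta F-I$ has Lipschitz constant $O(\bar s)$ and derivative zero at $0$. So $F$ has the required properties.

Take $w_k=0$, and write $\delta=\delta_k$. The first trial point is $z=((1+2\sigma)\delta^2-\mathrm i\delta)x_k$. We have $|z|=\delta^2(1+O(\delta^2))$, $|x_k-z|=\delta(1+O(\delta^2))$ and

$$\langle\beta F(z),x_k-z\rangle=\delta^2\operatorname{Re}\big[\lambda(|z|)\big((1+2\sigma)\delta^2-\mathrm i\delta\big)\overline{\lambda(\delta)}\big]=2\sigma\delta^4+O(\delta^5).$$

Thus $z$ is accepted and $t_k=2\sigma\delta^2(1+O(\delta))$. It follows that

$$\delta_{k+1}^2\ge\delta^2-2\gamma t_k(t_k+|z|)=\delta^2-O(\delta^4).$$

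Lemma 2.2(ii) applies with $p=2$.

*Case $r>1/2$.* Take $F(y)=y/(4\beta)$. The first iteration gives $z_0\ne0$ and $\delta_1\ge\delta_0/2$. For $k\ge1$, write $\delta=\delta_k$, and let $m\ge0$ be the largest integer with $\rho^m(1+\sigma\delta)/4\ge C_k^{-2}$. Define $\vartheta\in(0,\pi/2)$ by

$$\cos^2\vartheta=\rho^m(1+\sigma\delta)/4.$$

Then $\tan\vartheta<C_k$ and $\cos^2\vartheta<1/(\rho C_k^2)=o(1)$. By Lemma 2.1(iii), we may choose $-d_k$ at angle $\vartheta$ to $x_k$.

A trial point $z$ at distance $s$ from $x_k$ satisfies $\langle z,x_k-z\rangle=s(\delta\cos\vartheta-s)$. The trial with index $m$ has $s=\delta\cos\vartheta/(1+\sigma\delta)$. For this trial,

$$\langle z,x_k-z\rangle=\sigma\delta s^2,\qquad\delta/2\le\|z\|\le\delta,$$

so (4) holds. Earlier trials have length at least $s/\rho>\delta\cos\vartheta$ and are rejected. Hence

$$\delta_k-\delta_{k+1}\le\gamma t_k\le4\sigma s^2=O(\delta_k^2\delta_{k-1}^{2r}).$$

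By induction $\delta_{k+1}\ge\delta_k/2$ for all $k$, so the right side is $O(\delta_k^{2+2r})$. Lemma 2.2(ii) applies with $p=1+2r$. ∎

## 5 Conclusion

The two $O(k^{-1/2})$ theorems of Sun and Tian, both stated for $r=0$, leave different room for improvement. Under the error bound, no choice of the free vector improves the worst-case exponent. Under strong monotonicity, the best possible guarantee is $1/k$. Taking $r>0$ allows linear convergence on all strongly monotone Lipschitz problems, but it also admits slower members of the class, whose exact rates we have found.

Two questions remain open. We have not determined the best rate for $r>0$ under the error bound alone. Also, Theorems 4.1–4.3 use the constraint, and we do not know whether they have analogues for $\mathcal X=\mathbb R^n$.

## References

[1] Sun M., Tian M.Y., A class of derivative-free CG projection methods for nonsmooth equations with an application to the LASSO problem, Bulletin of the Iranian Mathematical Society, 2020, 46: 183–205. Theorem numbers refer to the Optimization Online preprint, 2018.

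[2] Xiao Y.H., Zhu H., A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing, Journal of Mathematical Analysis and Applications, 2013, 405: 310–319.

[3] Solodov M.V., Svaiter B.F., A globally convergent inexact Newton method for systems of monotone equations, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, 355–369.

[4] Zhang L., Zhou W.J., Spectral gradient projection method for solving nonlinear monotone equations, Journal of Computational and Applied Mathematics, 2006, 196: 478–484.

[5] Li Q.N., Li D.H., A class of derivative-free methods for large-scale nonlinear monotone equations, IMA Journal of Numerical Analysis, 2011, 31: 1625–1635.

[6] Gonçalves M.L.N., Menezes T.C., A framework for convex-constrained monotone nonlinear equations and its special cases, Optimization Online preprint, 2021.

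[7] Ou Y.G., Li L., A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations, Numerical Algorithms, 2023, 93(4).

[8] Yin J.H., Jian J.B., Jiang X.Z., Liu M.X., Wang L.Z., A hybrid three-term conjugate gradient projection method for constrained nonlinear monotone equations with applications, Numerical Algorithms, 2021, 88: 389–418.

[9] Hamiss K., Alshahrani M., Syed M.N., Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.

[10] Narushima Y., Yabe H., Ford J.A., A three-term conjugate gradient method with sufficient descent property for unconstrained optimization, SIAM Journal on Optimization, 2011, 21: 212–230.

[11] Polyak B.T., Introduction to Optimization, Optimization Software Inc., New York, 1987.

[12] Cheng W.Y., A two-term PRP-based descent method, Numerical Functional Analysis and Optimization, 2007, 28: 1217–1230.
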